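# Energy barriers and cubic storage in truncated high order neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Truncated model of Arenzon and de Almeida adds to the Hopfield energy mixed-pattern corrections up to order $2M$. It was expected to store only $O(N)$ random patterns with $N$ neurons. We determine how many it can keep behind energy barriers, in the sense that some state at distance $o(N)$ from each pattern lies below all states at distance about $\delta N$. For fixed $M\ge2$ and $0<\delta\le1/4$, and with the best weights, there is a sharp threshold at $a_M(\delta)N^3$ patterns. The constant is given by a Hankel determinant and a ground state energy of the 4-spin glass. At fourth order it is attained by the learning rule of Arenzon and de Almeida. A sixth order term leaves it unchanged, going to eighth order multiplies it by at least nine, and it grows like $M^2$. The results concern the energy landscape, not convergence from noisy inputs.

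## 1. INTRODUCTION

Connections among more than two neurons can replace the pairwise synapses of the Hopfield model [1], or they can be added as small corrections. In the first case the capacity grows as a power of the network size, with an exponent set by the order of the connections. We ask how much can be gained in the second case.

Consider $N$ neurons $S_i=\pm1$ and $P$ patterns $\xi^\mu$ whose bits are independent fair signs. The overlaps are $m_\mu=\xi^\mu\cdot S/N$ and the load is $\alpha=P/N$. The energy $N\prod_\mu(1-m_\mu^2)$ of ref. [2] has every pattern as a global minimum, but needs interactions of unbounded order.

Arenzon and de Almeida [3] kept the first $M$ nonconstant terms of this product and gave them adjustable weights. For $M=2$ they found, by replica and signal to noise calculations, that the weight $1/(1+\alpha)$ cancels the leading noise. Because the signal vanishes as $\alpha\to\infty$, they concluded that $P$ must remain of order $N$. They also suggested that a sixth order term could improve the capacity. We know of no later determination of the capacity of this fully connected family with optimal weights.

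More is known for Hebbian interactions of a single order $p$. Gardner [4] obtained the scale $N^{p-1}$ with replicas, and Newman [5] proved the existence of energy barriers on that scale. Bovier and Niederhauser [6] exploited the resemblance to the $p$-spin glass, and showed that at large load the ground state avoids the patterns. These works do not treat mixed-pattern terms.

Here we find the exact capacity of the Truncated model for a version of Newman's criterion, stated in section 2. The rule of ref. [3] works up to order $N^3$ patterns, a factor $N^2$ beyond the original estimate. No weights improve on its threshold at fourth or sixth order. No fixed order passes the scale $N^3$, in contrast with the scale $N^{2M-1}$ of pure interactions.

The reason is a moment problem. Regard $\prod_\mu(1+tm_\mu^2)$ as a formal moment generating function, with mean $\sum m_\mu^2$ and variance $-\sum m_\mu^4$. The mean can be adjusted by flipping few spins. Far from a pattern, the cross talk lowers the variance by an amount of order $\sqrt{P/N^3}$. Once this amount is large enough, a mixture of distant states with different means reproduces the first $M$ moments of any state near the pattern. Then no weights can put that state below all the distant ones.

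Several tools are borrowed. Large and small overlaps are treated separately, with a Gaussian replacement for the small ones, as in the recent solution of the Hopfield model [7]. The replacement is Lindeberg's method [8], and the thermodynamic limit follows Guerra and Toninelli [9]. The Fourier argument of section 3.4 is of the kind used in number partitioning [10]. Section 3.1 rests on classical moment theory and Gauss quadrature [11].

Section 2 gives the definitions and results, and section 3 the estimates. In section 4 we construct the weights and prove their optimality. Section 5 contains the conclusions.

## 2. THE MODEL

### 2.1 The Truncated Energy

Fix $M\ge2$. For real weights $\varepsilon_2,\dots,\varepsilon_{2M}$ the energy is
$$E(S)=\frac N2\sum_{\ell=1}^M(-1)^\ell\varepsilon_{2\ell}\sum_{\mu_1<\dots<\mu_\ell}m_{\mu_1}^2\cdots m_{\mu_\ell}^2 .\tag{1}$$
All power series in $t$ are taken modulo $t^{M+1}$. Up to an additive constant, the energies (1) are exactly the linear functionals of
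$$\Pi_S(t)=\prod_\mu(1+t\,m_\mu^2).$$
The rule of ref. [3] is $M=2$, $\varepsilon_2=1$, $\varepsilon_4=\varepsilon=1/(1+\alpha)$. With $y=\sum_\mu m_\mu^2$ it gives
$$E(S)=\frac{N\varepsilon}4\Big[(y-1-\alpha)^2-\sum_\mu m_\mu^4\Big]+\text{const}.\tag{2}$$
The small signal found in ref. [3] is the prefactor $\varepsilon$, which only sets the unit of energy.

Fix $0<\delta\le1/4$ and integers $r=r_N$ with $N^{2/3}\le r=o(N)$. Let $d$ be the Hamming distance. The *core* of a pattern $\xi$ consists of the states with $d(S,\xi)\le r$. Its *shell* consists of those with $|d(S,\xi)-\lfloor\delta N\rfloor|\le r$. The pattern is *protected* if
$$\min_{\rm core}E<\min_{\rm shell}E.$$
A descent by single flips from the best core state then never reaches the shell. This is Newman's criterion, with both distances specified up to $o(N)$.

### 2.2 The Critical Load

Put
$$a=P/N^3,\qquad k=\lfloor M/2\rfloor,\qquad x=(1-2\delta)^2 .$$
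Let $\mathcal G$ be the 4-spin glass, the centered Gaussian process with covariance $Nq^4$, where $q=S\cdot S'/N$. Define
$$\Gamma=\Gamma(\delta)=\lim_{N\to\infty}\frac1N\,\mathbb E\max_{d(S,\mathbf 1)=\lfloor\delta N\rfloor}\mathcal G(S).\tag{3}$$
Next let
$$A_R(t)=e^{Rt^2/2}\,\frac{1+t}{1+xt},$$
and let $R_k$ be the least $R\ge0$ for which the Hankel matrix $\big(A_R^{(i+j)}(0)\big)_{0\le i,j\le k}$ is positive semidefinite. Lemmas 1 and 3 show that $R_k$ and $\Gamma$ exist and are positive. The critical load is
$$a_M(\delta)=\frac{R_k^2}{24\,\Gamma(\delta)^2}.\tag{4}$$

**Theorem 1.** Fix $M\ge2$ and $0<\delta\le1/4$. The following hold with probability tending to one.

(a) If $\limsup P/N^3<a_M(\delta)$, suitable nonrandom weights protect all patterns. For $M=2$ the rule (2) does so, with barriers at least $cN\varepsilon$ for some $c>0$.

(b) If $\liminf P/N^3>a_M(\delta)$, no real weights protect all patterns, even if they are chosen after seeing the patterns. If moreover $P$ is bounded by a fixed power of $N$, no weights protect any pattern.

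Let $z$ be the largest zero of the Hermite polynomial $He_{k+1}$, orthogonal for the standard Gaussian law. We shall see that $R_1=1-x^2$ and $(1-x^2)z^2\le R_k\le z^2$. Hence
$$a_2=a_3=\frac{(1-x^2)^2}{24\,\Gamma^2},\qquad z^4\le\frac{a_M}{a_2}\le\frac{z^4}{(1-x^2)^2}.\tag{5}$$
Here $z^4=9$ for $M=4$, $z^4=(3+\sqrt6)^2$ for $M=6$, and $z^4\sim4M^2$ for large $M$ [11]. Lemma 3 gives the explicit bound $a_2(1/4)>0.032$.

For the rule (2), retrieval states also dominate the equilibrium.

**Theorem 2.** Use the energy (2) at temperature $T=\tau\varepsilon$, with $\tau\ge0$ fixed. Let $\limsup P/N^3=\bar a<\infty$ and $\eta>0$. With probability tending to one, the Gibbs measure gives weight $1-o(1)$ to the states with
$$\max_\mu m_\mu^2\ge1-\sqrt{48\,\bar a\ln2}-4\tau\ln2-\eta .$$
For $\tau=0$, every ground state satisfies this bound.

## 3. MEAN FIELD ESTIMATES

In this section $P\le N^K$ for a fixed $K$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $N$. Polynomially many such events may be intersected. Errors $o(1)$ are uniform in the states and patterns concerned, and for series they refer to the coefficients.

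Besides the inequalities of Hoeffding, Azuma and Bernstein, we use three standard facts.

- *Sudakov–Fernique.* Of two centered Gaussian processes, the one with larger increment variances has the larger expected maximum.
- *Gaussian concentration.* The maximum $X$ of a Gaussian process with variances at most $N$ satisfies $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2N/2}$ for real $\theta$.
- *Singular values* [12]. For $p\le n$, those of an $n\times p$ matrix of independent signs lie within $C\sqrt p+t$ of $\sqrt n$, except with probability $2e^{-ct^2}$.

### 3.1 The Moment Problem

For a series $A$ with $A(0)=1$ and a polynomial $f$ of degree at most $M$, write $A[f]=(A(\partial)f)(0)$. Thus $e^{ut}[f]=f(u)$.

Call $A$ *positive* if $A[f]\ge0$ for all $f\ge0$ of degree at most $2k$. Call it *strictly positive* if equality forces $f=0$. Nonnegative polynomials in one variable are sums of squares, so these conditions say that the Hankel matrix of $A$ is positive semidefinite or definite. Both are preserved by $t\mapsto bt$ for $b\ne0$.

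**Lemma 1.**

(i) Products of positive series are positive. The series $e^{ut}$, $1/(1+bt)$ and $e^{vt^2/2}$ with $v\ge0$ are positive. If $A$ is positive and $v>0$, then $Ae^{vt^2/2}$ is strictly positive.

(ii) The series $e^{z^2b^2t^2/2}(1+bt)$ is positive, and $(1-x^2)z^2\le R_k\le z^2$.

(iii) In the affine space of series with constant term one, a strictly positive series is interior to the convex hull of finitely many exponentials $e^{\omega_jt}$.

*Proof.* (i) By translation, $A$ is positive exactly when $A(\partial)$ preserves nonnegativity in degree at most $2k$. This gives closure under products. The three examples are the moment generating functions of a constant, a scaled exponential variable and a Gaussian. Gaussian smoothing turns a nonzero $f\ge0$ into a polynomial with positive minimum, and $A(\partial)1=1$. This gives the last claim.

(ii) For $R>0$ and a standard Gaussian $g$, integration by parts gives
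$$\big(e^{Rt^2/2}(1+t)\big)[f]=\mathbb E\,f(\sqrt Rg)\,(1+g/\sqrt R).$$
Gauss quadrature at the zeros of $He_{k+1}$ has positive weights and is exact in degree $2k+1$. The expression is therefore nonnegative when $f\ge0$ and $R\ge z^2$. When $R<z^2$ it is negative for the square of a polynomial of degree $k$ vanishing at all the scaled nodes except the lowest. So $e^{Rt^2/2}(1+t)$ is positive exactly when $R\ge z^2$.

Rescaling gives the first assertion, and multiplication by $1/(1+xt)$ gives $R_k\le z^2$. Finally,
$$A_{R_k}(t)\,e^{z^2x^2t^2/2}(1+xt)=e^{(R_k+x^2z^2)t^2/2}(1+t)$$
is positive, so $R_k+x^2z^2\ge z^2$.

(iii) Suppose $A$ is not interior to the convex hull of all the $e^{ut}$. Separation gives a nonconstant $f\ge0$ of degree at most $M$ with $A[f]\le0$. Its degree is even, hence at most $2k$, which contradicts strict positivity. Now enclose $A$ in the interior of a simplex contained in the hull. Each vertex is a finite convex combination of exponentials. ∎

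By (i), $A_R$ is strictly positive for $R>R_k$. Thus $R_k$ is the largest real zero of the Hankel determinant. For $k=1$ this determinant is $R-1+x^2$.

### 3.2 Condensed and Noncondensed Patterns

Let $I(S)=\{\nu:|m_\nu|>N^{-3/10}\}$ be the set of condensed patterns. Write
$$\sum_{\nu\notin I(S)}m_\nu^{2j}=\bar p_j+u_j(S),\qquad B(t)=\sum_{j=1}^M\frac{(-1)^{j-1}}j\,\bar p_jt^j,$$
where $\bar p_j$ is the mean of the left side. It does not depend on $S$, and $\bar p_1=\alpha+o(1)$. Taking logarithms gives the identity
$$e^{-B(t)}\Pi_S(t)=\exp\Big(u_1t-\frac{u_2t^2}2+\frac{u_3t^3}3-\cdots\Big)\prod_{\nu\in I(S)}(1+tm_\nu^2).\tag{6}$$

Define $h_2$, $h_4$ and $v$ by
$$u_1=N\sqrt{2a}\,h_2,\qquad v=u_2-6u_1/N=\sqrt{24a}\,h_4 .\tag{7}$$
Equivalently, $h_p=(NP)^{-1/2}\sum_\nu\chi_p(\sqrt Nm_\nu)$. Here $\chi_2(g)$ and $\chi_4(g)$ are $g^2/\sqrt2$ and $(g^4-6g^2)/\sqrt{24}$, set to zero for $|g|>N^{1/5}$ and then centered.

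When a pattern $\mu$ is under consideration, put
$$Y(S)=\sum_{\nu\in I(S)\setminus\{\mu\}}m_\nu^2,\qquad Q(S)=\frac1{N^2}\sum_{\nu\ne\mu}\sum_{i\ne j}\xi_i^\nu\xi_j^\nu S_iS_j .$$
Since $y=m_\mu^2+(P-1)/N+Q$, on the core and shell of $\mu$ we have
$$u_1=Q-Y+o(1).\tag{8}$$

**Lemma 2.** The following hold w.o.p.

(i) $\sum_{\nu\in J}(\xi^\nu\cdot w)^2\le(1+o(1))N|w|^2$ for all $w\in\mathbb R^N$ and all $|J|\le3N^{3/5}$. Consequently $|I(S)|\le2N^{3/5}$ and $\sum_{I(S)}m_\nu^2\le1+o(1)$. On the core of $\mu$, $Y=o(1)$. On its shell, $|m_\nu|\le2\delta+o(1)$ for $\nu\ne\mu$.

(ii) $|u_j|\le C(\sqrt a\,N^{2-j}+N^{1-3j/5})$ for $j\le M$. If $a$ is bounded, then $|v|\le\sqrt{48a\ln2}+o(1)$.

(iii) Let $a$ be bounded away from zero and $p\in\{2,4\}$. If $S'$ comes from $S$ by flipping $n$ spins, or by deleting $n\le N/2$ neurons, then
$$|h_p(S)-h_p(S')|\le C\sqrt{n/N}+o(1).$$
After a deletion, $h_p(S')$ is computed in the smaller network. Also $h_p=o(1)$ on every core.

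*Proof.* (i) Use the singular value bound with $t=N^{2/5}$, and sum over the $e^{O(N^{3/5}\ln N)}$ sets $J$. Any $\lceil2N^{3/5}\rceil$ condensed patterns would have $\sum m_\nu^2>2$, which bounds $|I(S)|$. On the core, $m_\mu^2=1-o(1)$ forces $Y=o(1)$. Taking $w=\xi^\mu$ and $J=\{\mu,\nu\}$ shows that distinct patterns have overlap $o(1)$, which gives the bound on the shell.

(ii) The terms of $u_j$ are $O(N^{-3j/5})$, with total variance $O(PN^{-2j})$. Those of $v$ are $O(N^{-6/5})$, with total variance $(24+o(1))a/N$. Apply Bernstein's inequality and sum over the $2^N$ states.

(iii) The terms of $h_p$ are $O(N^{-6/5})$. The arguments of $\chi_p$ at $S$ and $S'$ differ by a weighted sum of signs with variance $O(n/N)$. The prefactors have ratio $1+O(n/N)$. The cutoffs change moments by less than any power of $N$. So $h_p(S)-h_p(S')$ has variance at most $C(n/N+o(1))/N$. Apply Bernstein's inequality to each of the $O(4^N)$ pairs.

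Given $\xi^\mu$, the same inequality gives $h_p(\xi^\mu)=o(1)$. The continuity bound extends this to the core. ∎

### 3.3 The Spin Glass Noise

**Lemma 3.** The limit (3) exists and is continuous in $\delta$. With $\mathcal S(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$, we have $0<\Gamma\le\sqrt{2\mathcal S(\delta)}$ and
$$\pi\Gamma^2(2\delta)^2\le1-x^2.\tag{9}$$

*Proof.* Let $\Gamma_{N,d}$ be the expected maximum of $\mathcal G$ on a sphere of radius $d$. States at distance $n$ have increment variance at most $16n$. Bounding the largest such increment gives
$$|\Gamma_{N,d}-\Gamma_{N,d'}|\le C\sqrt{N|d-d'|}.$$
Convexity of $q^4$ and Sudakov–Fernique give $\Gamma_{N+N',d+d'}\ge\Gamma_{N,d}+\Gamma_{N',d'}$. Thus $\Gamma_{N,\lfloor\delta N\rfloor}$ is superadditive up to $O(\sqrt{N+N'})$. Such a sequence, divided by $N$, has a limit [13]. Continuity follows from the displayed bound.

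The sphere has at most $e^{N\mathcal S(\delta)}$ points, which gives the upper bound. Since $\delta\le1/4$, any two of them have $q\ge0$, so
$$1-q\le1-q^2\le1-q^4.\tag{10}$$
Comparison with the field $\sum g_iS_i$, whose expected maximum on the sphere is of order $N$, gives $\Gamma>0$.

Finally, $\pi\Gamma^2\le2\pi\mathcal S(1/4)<3.54$. With $m=1-2\delta\ge1/2$, we have $(1-x^2)/(2\delta)^2=(1+m)(1+m^2)/(1-m)\ge15/4$. This proves (9). ∎

The next lemma says that the two noises and the condensation of other patterns share a single budget.

**Lemma 4.** Let $a$ be bounded away from zero. W.o.p., on the shell of every pattern,
$$h_4^2+h_2^2+\frac2\pi Y\le\Gamma^2+o(1).\tag{11}$$
Moreover, every sphere about the pattern contained in its shell has a state with $h_4\ge\Gamma-o(1)$.

*Proof.* Condition on $\xi^\mu$ and work on the sphere of radius $\lfloor\delta N\rfloor$. Fix $J\not\ni\mu$ with $|J|\le2N^{3/5}$ and a unit vector $(c_4,c_2,(w_\nu)_{\nu\in J})$. Let
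$$F(S)=N\Big(c_4h_4+c_2h_2+\sqrt{2/\pi}\sum_{\nu\in J}w_\nu m_\nu\Big),$$
with the patterns in $J\cup\{\mu\}$ omitted from $h_2$ and $h_4$. The omission costs $O(N^{2/5})$. Put $Z=\sum_Se^{\beta F(S)}$, the sum being over the sphere.

*Gaussian replacement.* Each remaining pattern contributes to $F$ an independent centered process $X(S)$. It satisfies $|X|=O(N^{-1/5})$ and $\mathbb EX^6=O((N/P)^3)$. Mixed moments of $\sqrt Nm_\nu(S)$ and $\sqrt Nm_\nu(S')$ differ from their Gaussian values by $O(1/N)$, because all their cumulants beyond the second are $O(1/N)$. Orthogonality of Hermite polynomials gives
$$\mathbb EX(S)X(S')=\frac NP\,\Xi(q)+O(1/P),\qquad\Xi(q)=c_4^2q^4+c_2^2q^2 .$$
For fixed $\beta>0$, fixed real $s$, and any probability average $\langle\cdot\rangle$ over states that is independent of $X$, we claim
$$\mathbb E_X\langle e^{\beta X}\rangle^s=1+\frac{\beta^2N}{2P}\big(s\,\Xi(1)+s(s-1)\langle\Xi(q)\rangle\big)+O(1/P),\tag{12}$$
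where $q$ is the overlap of two independent samples.

To see this, expand $\langle e^{\theta X}\rangle^s$ to second order at $\theta=0$. By the Jensen and Hölder inequalities, its third derivative on $[0,\beta]$ is at most $C\langle X^6\rangle^{1/2}\langle e^{C|X|}\rangle^{1/2}$ in absolute value. This has mean $O((N/P)^{3/2})$, which is $O(1/P)$ because $P\ge cN^3$.

Equation (12) also holds for a Gaussian process with covariance $(N/P)\Xi(q)$. Replacing one pattern's contribution by this process therefore multiplies $\mathbb EZ^s$ by $1+O(1/P)$. Replacing them all changes it by a bounded factor. Call the resulting process $F'$.

Fix a small $\eta>0$, and take $\beta=4/\eta$ and $s=\pm\eta/\beta$. Since $e^{\beta\max F}\le Z\le2^Ne^{\beta\max F}$,
$$\mathbb Ee^{\pm\eta\max F}\le C\,2^{\eta^2N/4}\,\mathbb Ee^{\pm\eta\max F'}.\tag{13}$$

*Upper bound.* A standard Gaussian satisfies $\mathbb E[g\mid\operatorname{sgn}g]=\sqrt{2/\pi}\operatorname{sgn}g$. By Jensen's inequality, replacing the variables $\sqrt{2/\pi}\,\xi_i^\nu$, $\nu\in J$, by independent standard Gaussians can only increase $\mathbb Ee^{\eta\max F'}$.

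The process is now Gaussian with variances at most $N$. By (10), its increment variances are at most those of $\mathcal G$. Sudakov–Fernique, Gaussian concentration, (13) and Markov's inequality give, for large $N$,
$$\mathbb P\big(\max F>N(\Gamma+\eta)\big)\le e^{-\eta^2N/4}.$$
Sum over $\mu$, over $J$, and over an $\eta$-net of unit vectors. There are $e^{o(N)}$ choices. Hence the vector $(h_4,h_2,\sqrt{2/\pi}\,(m_\nu)_{\nu\in J})$ has norm at most $(\Gamma+\eta)/(1-\eta)+o(1)$ on the sphere, for every $J$. Lemma 2(i),(iii) extend this to the shell. Taking $J=I(S)\setminus\{\mu\}$ proves (11).

*Lower bound.* Take $c_4=1$, $J=\emptyset$ and the minus sign in (13). Then $F'$ is distributed as $(1-o(1))\mathcal G$. Gaussian concentration gives $\mathbb P(\max F<N(\Gamma-\eta))\le e^{-\eta^2N/4}$. Lemma 2(iii) transfers the bound to the other spheres of the shell. ∎

### 3.4 Tuning the Second Order Term

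We now show that a small set of spins suffices to prescribe $Q$ very precisely. The definition of $Q$ also makes sense for vectors with zero entries.

**Lemma 5.** Let $P\ge N^{3/2}$. Fix $\mu$ and a set $D$ of $n$ sites, with $N^{2/3}\le n\le N/10$. Let $S^0$ vanish on $D$, equal $\pm1$ elsewhere, and depend only on pattern bits outside $D$. W.o.p., for every $\zeta$ with $|\zeta-Q(S^0)|\le n\sqrt a/100$, some state $S$ agreeing with $S^0$ outside $D$ satisfies
$$Q(S)=\zeta+O(1/N),\qquad\Big|\sum_{i\in D}\xi_i^\mu S_i\Big|\le N^{3/5}.$$

*Proof.* It suffices to treat one value of $\zeta-Q(S^0)$ in a grid of mesh $1/N$. Our choice of $S$ will not use the bits of $\xi^\mu$ in $D$, so the second assertion follows from Hoeffding's inequality.

For a set $U$ of sites, let $\Omega_U$ be the event that
$$\tfrac34P|w|^2\le\sum_{\nu\ne\mu}(\xi^\nu\cdot w)^2\le\tfrac54P|w|^2$$
for all $w$ supported on $U$. It depends only on bits in $U$. All these events hold together, except with probability $2e^{-cP}$. Split $D$ into $D_1$ and $D_2$, with $|D_2|=L=\lceil\sqrt N\rceil$.

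*Coarse adjustment.* Reveal and fill the sites of $D_1$ one at a time. If $S$ is the current vector, setting $S_i=\pm1$ changes $Q$ by $\pm b_i$, where
$$b_i=2N^{-2}\sum_{\nu\ne\mu}\xi_i^\nu(\xi^\nu\cdot S).\tag{14}$$
Choose the sign that points towards $\zeta$.

Given the past, and on the event $\Omega$ for the filled sites, $b_i$ is a weighted sum of signs with variance in $[2a,5a]$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality gives $|b_i|\ge\sqrt a$ with conditional probability at least $1/12$. By Azuma and Hoeffding, w.o.p.
$$\sum_{D_1}|b_i|\ge n\sqrt a/48,\qquad\max|b_i|\le\sqrt a\ln N.$$
So $Q$ crosses $\zeta$ and afterwards stays within one step of it. The resulting vector $S^1$ has $|Q(S^1)-\zeta|\le\sqrt a\ln N$.

*Fine adjustment.* For $\sigma\in\{\pm1\}^{D_2}$ put
$$X(\sigma)=Q(S^1+\sigma)-Q(S^1)=\sum_{D_2}b_i\sigma_i+Q(\sigma),$$
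with $b_i$ given by (14) at $S^1$. Given the bits outside $D_2$, the $b_i$ are independent and identically distributed. Let $s^2$ be the sum of their conditional variances, so that $2aL\le s^2\le5aL$ w.o.p. Define
$$\phi(\theta)=2^{-L}\sum_\sigma e^{i\theta X(\sigma)/s},\qquad\Theta=Ns/4.$$
Then $\Theta$ is bounded by a power of $N$, and $\Theta^2\ge N/8$ w.o.p. We claim that w.o.p.
$$\int_{-\Theta}^{\Theta}|\phi(\theta)-e^{-\theta^2/2}|\,d\theta=o(1).\tag{15}$$

By Hoeffding and Bernstein, the following hold w.o.p. for distinct $i,j\in D_2$:
$$|b_i|\le\sqrt a\ln N,\qquad\sum_{D_2}b_i^2=s^2(1+O(N^{-1/5})),\qquad\Big|\sum_{\nu\ne\mu}\xi_i^\nu\xi_j^\nu\Big|\le\sqrt P\ln N.$$
The last bound makes the root mean square of $Q(\sigma)/s$ over $\sigma$ at most $CN^{-1/4}\ln N$. Thus, for $|\theta|\le\ln N$,
$$\phi(\theta)=\prod_i\cos(\theta b_i/s)+O(N^{-1/5})=e^{-\theta^2/2}+O(N^{-1/6}).$$

For larger $|\theta|$, expand $|\phi|^2$ over pairs $\sigma,\sigma'$. If they differ on the set $U$, then
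$$X(\sigma)-X(\sigma')=\frac4{N^2}\sum_{\nu\ne\mu}T_\nu\sum_{i\in U}\xi_i^\nu\sigma_i,\qquad T_\nu=\sum_{i\notin U}\xi_i^\nu(S^1+\sigma)_i .$$
Averaging the corresponding term over the bits in $U$ gives $\prod_\nu\cos\big(4\theta T_\nu/(N^2s)\big)^{|U|}$.

For $|\theta|\le\Theta$ all arguments lie in $[-1,1]$, where $0\le\cos w\le e^{-w^2/2}$. On $\Omega_{U^c}$ we have $\sum T_\nu^2\ge PN/2$ and $s^2\le5aL$. The product is then at most $\exp(-4\theta^2|U|/(5L))$. All but a fraction $e^{-L/8}$ of the pairs have $|U|\ge L/4$. Therefore
$$\mathbb E\big[|\phi(\theta)|^2\,\mathbf 1_{|\theta|\le\Theta}\big]\le e^{-\theta^2/5}+e^{-L/8}+2e^{-cP}.$$
For $|\theta|\ge\ln N$ this is smaller than every power of $N$. Integration and the Cauchy–Schwarz and Markov inequalities complete the proof of (15).

Now take $\psi(w)=(1-w^2/C_0^2)\,(\sin(w/4)/w)^4$, with $C_0$ so large that $\int\psi>0$. We can write $\psi(w)=\int_{-1}^1\hat\psi(\omega)e^{i\omega w}d\omega$, with $\hat\psi$ continuous and $\hat\psi(0)>0$. Put $\zeta'=(\zeta-Q(S^1))/s=o(1)$. By (15),
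$$\Theta\,2^{-L}\sum_\sigma\psi\big(\Theta(X(\sigma)/s-\zeta')\big)=\int_{-\Theta}^\Theta\hat\psi(\theta/\Theta)e^{-i\theta\zeta'}\phi(\theta)\,d\theta=\sqrt{2\pi}\,\hat\psi(0)+o(1)>0.$$
Since $\psi\le0$ outside $[-C_0,C_0]$, some $\sigma$ has $|Q(S^1+\sigma)-\zeta|\le C_0s/\Theta=4C_0/N$. ∎

## 4. THE OPTIMAL WEIGHTS

By passing to subsequences, we may assume that $a$ has a limit in $[0,\infty]$. While $P$ is polynomially bounded, we work on the events of section 3.

### 4.1 Below the Critical Load

We first show that, for bounded $a$, every core contains a state $S_*$ with
$$e^{-B}\Pi_{S_*}=1+t+o(1).\tag{16}$$
Let $S^0$ be $\xi^\mu$ with a fixed set of entries, possibly empty, replaced by zero. Given $\xi^\mu$, Bernstein's inequality for subexponential variables gives
$$\mathbb P(|Q(S^0)|>b)\le2\exp\big(-c\min(b^2N^2/P,\ bN)\big).$$
If $P<N^{3/2}$, then $Q(\xi^\mu)=o(1)$ w.o.p. and we take $S_*=\xi^\mu$. Otherwise erase $r$ entries. Then $|Q(S^0)|\le r\sqrt a/100$ w.o.p., and Lemma 5 supplies a core state with $Q(S_*)=o(1)$.

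In both cases (7), (8) and Lemma 2 show that $Y$ and all the $u_j$ are $o(1)$ at $S_*$. For $u_2$, use part (ii) of that lemma if $a\to0$ and part (iii) otherwise. Now (16) follows from (6).

Suppose that $\bar a=\limsup a<a_M$. Then $V=\sqrt{24\bar a}\,\Gamma<R_k$. Choose $V'$ with
$$(V+R_k)/2<V'<R_k.$$
The series $A_{V'}$ is not positive. So there is a polynomial $f\ge0$ of degree at most $2k$ with $A_{V'}[f]=-c_0<0$. It is nonconstant, of even degree, with positive leading coefficient. Define
$$\mathcal L(S)=\Psi_S[f],\qquad\Psi_S(t)=\frac{e^{V't^2/2-B(t)}}{1+xt}\,\Pi_S(t).\tag{17}$$
This is a nonrandom linear functional of $\Pi_S$, so it specifies the weights in (1). By (16), $\mathcal L(S_*)=-c_0+o(1)$. It remains to show that $\mathcal L\ge-o(1)$ on every shell.

On the shell of $\mu$ we have $m_\mu^2=x+o(1)$. Equations (6), (7) and Lemma 2 give $\Psi_S=e^{u_1t}\,\Phi_S\Lambda_S$, where
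$$\Phi_S=e^{(V'-v)t^2/2}\prod_{\nu\in I(S)\setminus\{\mu\}}(1+tm_\nu^2),\qquad\Lambda_S=e^{-3u_1t^2/N}+o(1).$$
Both series have constant term one and bounded coefficients.

We claim that $\Phi_S$ is positive. Put $\rho=\min(1,2Y/(\pi\Gamma^2))$. By (11),
$$Y\le\frac\pi2\Gamma^2\rho+o(1),\qquad v\le V\sqrt{1-\rho}+o(1)\le V(1-\rho/2)+o(1).$$
These bounds also hold when $a\to0$. Indeed $v=o(1)$ in that case, and adding independent patterns until $P=N^3$ can only increase $Y$.

By Lemma 2(i), (9) and Lemma 1(ii),
$$z^2\sum_{\nu\in I(S)\setminus\{\mu\}}m_\nu^4\le z^2(2\delta)^2Y+o(1)\le z^2(1-x^2)\frac\rho2+o(1)\le R_k\frac\rho2+o(1).$$
Adding the bound on $v$ gives
$$v+z^2\sum_{\nu\in I(S)\setminus\{\mu\}}m_\nu^4\le\frac{V+R_k}2+o(1)<V'.$$
Thus $\Phi_S$ is a product of the series $e^{z^2m_\nu^4t^2/2}(1+tm_\nu^2)$ and a Gaussian factor of positive variance. It is positive by Lemma 1.

Now $\mathcal L(S)$ is the value at $u_1$ of the polynomial $\Phi_S(\partial)\Lambda_S(\partial)f$. This polynomial has the leading term of $f$ and bounded coefficients. Hence $\mathcal L(S)>0$ when $|u_1|$ exceeds a suitable constant. For smaller $|u_1|$ we have $\Lambda_S=1+o(1)$, and
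$$\mathcal L(S)=(\Phi_S(\partial)f)(u_1)+o(1)\ge-o(1).$$
So all patterns are protected, with barriers at least $c_0-o(1)$ in $\mathcal L$.

### 4.2 The Fourth Order Rule

If $\ln A=\kappa_1t+\kappa_2t^2/2+\cdots$, then $A[(u-b)^2]=(\kappa_1-b)^2+\kappa_2$. For $M=2$ we may therefore take $f(u)=(u-1+x)^2$, with $c_0=R_1-V'$.

The preceding proof is unaffected if we shift $f$ by $o(1)$, to $(u-b)^2$ with $b=1-x+\alpha-\bar p_1$. Then (17) becomes
$$\mathcal L=(y-1-\alpha)^2-\sum_\mu m_\mu^4+\text{const}.$$
Up to the factor $N\varepsilon/4$ and an additive constant, this is (2). Theorem 1(a) is proved.

For Theorem 2, let $\Delta=y-1-\alpha$ and $\mathcal L_0=\Delta^2-\sum_\mu m_\mu^4+\bar p_2$. By (16), $\mathcal L_0(S_*)=-1+o(1)$. For any state, Lemma 2 gives $u_1=\Delta+O(1)$, and hence
$$\mathcal L_0=\Delta^2-\frac{6\Delta}N-v-\sum_{I(S)}m_\nu^4+O(1/N)\ge-\sqrt{48\bar a\ln2}-\max_\nu m_\nu^2-o(1).$$
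A state violating the bound of Theorem 2 thus has $\mathcal L_0\ge\mathcal L_0(S_*)+4\tau\ln2+\eta/2$, so it is not a ground state. For $\tau>0$ its Boltzmann weight, relative to $S_*$, is at most $2^{-N}e^{-\eta N/(8\tau)}$. Summing over states proves Theorem 2. ∎

### 4.3 Above the Critical Load

Suppose first that $\lim a>a_M$ and $P\le N^K$. We prove that for every pattern and every state $S$ in its core, there are states $S_j$ in its shell and probabilities $\pi_j$ such that
$$\Pi_S=\sum_j\pi_j\Pi_{S_j}.\tag{18}$$
Then $E(S)\ge\min_jE(S_j)$ for all weights at once, and the pattern cannot be protected.

Put $\lambda=a^{1/4}$ and $\gamma=\lim1/\lambda$, and let
$$A(t)=e^{\sqrt{24}\,\Gamma t^2/2}\,\frac{1+\gamma t}{1+\gamma xt}.$$
If $\gamma>0$, then $A(t)=A_V(\gamma t)$ with $V=\sqrt{24}\,\Gamma/\gamma^2>R_k$. If $\gamma=0$, then $A$ is Gaussian. In either case $A$ is strictly positive.

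By Lemma 1(iii), $A$ is interior to the convex hull of finitely many $e^{\omega_jt}$. Fix $\eta>0$ such that $A$ stays in the hull when the nonconstant coefficients of these series are changed by at most $\eta$.

*Construction of the states.* Take a small constant $\kappa>0$, and delete a fixed set $D$ of $n=2\lfloor\kappa N/2\rfloor$ neurons. In the remaining network, let $S^0$ maximize $h_4$ at distance $\lfloor\delta N\rfloor-n/2$ from $\xi^\mu$. The relative radius there is $\delta'+O(1/N)$, where $\delta'=(\delta-\kappa/2)/(1-\kappa)\in(0,\delta)$.

Lemma 4, applied to the smaller network, gives $h_4(S^0)=\Gamma(\delta')+o(1)$. Then (11) forces $h_2(S^0)=o(1)$. Extend $S^0$ by zeros. By (7) and (8) in the smaller network, $Q(S^0)=o(N\sqrt a)$. By Lemma 2(iii), also $Q(S)=o(N\sqrt a)$ for every core state $S$.

All the targets $Q(S)+\lambda\omega_j$ are therefore in the range of Lemma 5. We obtain completions $S_j$ of $S^0$ with
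$$Q(S_j)=Q(S)+\lambda\omega_j+O(1/N),\qquad d(S_j,\xi^\mu)=\lfloor\delta N\rfloor+O(N^{3/5}).$$
In particular, the $S_j$ lie in the shell.

*Comparison of the series.* Write $\approx$ for equality up to an error that vanishes when $N\to\infty$ and then $\kappa\to0$. Lemma 2(iii) and the continuity of $\Gamma$ give $h_4(S_j)\approx\Gamma$. Then (11) gives $Y(S_j)\approx0$. On the core, $h_4$ and $Y$ are $o(1)$. By (8) and (7),
$$\frac{u_1(S_j)-u_1(S)}\lambda\approx\omega_j,\qquad\frac{u_2(S_j)-u_2(S)}{\lambda^2}\approx\sqrt{24}\,\Gamma.$$
By Lemma 2(ii), $u_i/\lambda^i=o(1)$ for $i\ge3$. Substitution in (6) gives
$$A(t)\,\frac{\Pi_{S_j}(t/\lambda)}{\Pi_S(t/\lambda)}\approx e^{\omega_jt}.$$
For small $\kappa$ and large $N$ the errors are below $\eta$. So $A$ is a convex combination of the left sides. Multiplying by $\Pi_S(t/\lambda)/A(t)$ and rescaling $t$ gives (18).

*Very large loads.* It remains to treat $P>N^{2M+2}$. Every energy (1) is a polynomial of degree at most $2M$ in the spins. These polynomials form a space of dimension $D_0\le(N+1)^{2M}$. The set of points of the cube that an energy protects depends only on the signs of the differences $E(S)-E(S')$. An arrangement of at most $4^N$ hyperplanes in this space has at most $(2\cdot4^N+1)^{D_0}$ faces. Hence only $e^{O(N^{2M+1})}$ sets can occur.

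Two points at distance $\lfloor\delta N\rfloor$ cannot both be protected, because the core of each lies in the shell of the other. A protected set is therefore independent in a regular graph, and contains at most half the cube. The probability that one of these sets contains all $P$ patterns is at most $e^{O(N^{2M+1})}2^{-P}\to0$. This completes the proof of Theorem 1. ∎

## 5. CONCLUSIONS

For barriers at distance $\delta N$ with $\delta\le1/4$, every fixed truncation of order at least four has optimal capacity $a_M(\delta)N^3$, with $a_M$ given by (4). The rule $\varepsilon=1/(1+\alpha)$, derived in ref. [3] at finite load, remains optimal at fourth order up to this threshold. In effect the square in (2) acts as a constraint that removes the second order noise, and $o(N)$ flips suffice to satisfy it.

The fourth order noise cannot be removed in this way, and the identity (18) expresses the obstruction. Further terms change only the constant. They help only in pairs, because a nonnegative polynomial has even degree. For this criterion, the improvement expected from the sixth order term thus first appears at eighth order.

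Three questions remain open. The restriction $\delta\le1/4$ enters through (9) and (10), and at larger distances the condensation of other patterns may change the threshold. Our estimates keep $M$ fixed, so they do not describe the passage to the complete product. Finally, a barrier does not imply that a dynamics started from a noisy input finds the low states behind it, and we have not determined the basins of attraction at these loads.
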